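\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{informaltheorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Gen}{\operatorname{Gen}}
\newcommand{\Inv}{\operatorname{Inv}}
\newcommand{\mem}[1]{\lVert #1\rVert_{\mathrm{mem}}}

\title{Backdoor Removal for Automata and Shallow Networks}
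\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a backdoor with a random trigger can be removed in polynomial time from a finite automaton, a DNF formula, an intersection of halfspaces or a depth-two majority circuit, when the inputs come from any product distribution or Markov chain. We prove that a few principal components of the classifier's responses at each input position suffice to rebuild it, and that they can be estimated using typical inputs only. Assuming local pseudorandom generators, this gives natural classes that are efficiently defendable but not efficiently PAC learnable on the same distribution. This answers the distribution-specific form of a question of Christiano, Hilton, Lecomte and Xu.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

We study when a classifier that has been tampered with can be restored from the tampered copy and unlabelled data, and whether this can be easier than learning it from examples.

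Our classifiers are functions $f\colon\Sigma^n\to\{\pm1\}$ on strings over a finite alphabet, with inputs drawn from a distribution $\mu$. A \emph{backdoor} with \emph{trigger} $x^*$ replaces $f$ by a function $f^*$ such that
\begin{equation}\label{eq:valid}
  \mu(f^*\neq f)\le\varepsilon,\qquad f^*(x^*)\neq f(x^*).
\end{equation}
Inspecting $f^*$ need not reveal that anything was planted \cite{GKVZ22,BRV26}. Christiano, Hilton, Lecomte and Xu \cite{CHLX24} therefore ask only that the trigger be recognised when it is presented, and they require the attack to work for a trigger $x^*\sim\mu$ drawn after $f$ is fixed. A class is \emph{efficiently defendable} if, for small enough inverse-polynomial $\varepsilon$, a polynomial-time algorithm can tell $(f^*,x^*)$ from $(f,x)$ with $x\sim\mu$.

They prove that every efficiently PAC learnable class is efficiently defendable, that the converse fails for a class of random functions, and that polynomial-size circuits are not defendable under cryptographic assumptions. They also defend decision trees on uniform inputs, faster than any algorithm could learn them. They leave open whether some \emph{natural} class is efficiently defendable without being efficiently PAC learnable \cite[\S7.1]{CHLX24}. In a related model, Goldwasser, Shafer, Vafa and Vaikuntanathan \cite{GSVV24} remove backdoors when the labels are close to a linear function, a polynomial, or a function whose nonzero Fourier coefficients are all large.

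We have two main results. The first (Section~\ref{sec:intro_repair}) is a single repair algorithm for all classifiers that are votes of computations with bounded memory. The second (Section~\ref{sec:intro_sep}) is the separation of defence from learning that follows.

\subsection{Bounded memory and repair}\label{sec:intro_repair}

Consider the three-state automaton that accepts $x\in\{0,1\}^n$ when the number $|x|$ of ones is divisible by three. It computes
\[
  f(x)=-\tfrac13+\tfrac43\operatorname{Re}e^{2\pi i|x|/3}.
\]
Every non-constant Fourier coefficient of $f$ has modulus at most $\frac43(\sqrt3/2)^n$, so neither the defence for decision trees nor the Fourier defence applies. Its structure appears when we cut the input into a prefix $y$ and a suffix $z$: the matrix $(f(y,z))_{y,z}$ has rank at most three, wherever the cut is made.

We measure this structure by the \emph{memory norm} $\mem{N}$ of a real function $N$ (Definition~\ref{def:mem}). It is at most $\sqrt w$ for an automaton with $w$ states, and it is subadditive. We call $N$ an \emph{$(R,\eta)$-score} for $f$ if
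\[
  \mem N\le R,\qquad \E_\mu(1-fN)_+\le\eta .
\]
The classifier itself need not have small memory norm. Automata, DNF formulas, decision forests, intersections of halfspaces, depth-two majority circuits and one-hidden-layer ReLU networks with polynomial integer weights all have scores with $R$ polynomial in their size, $n$ and $1/\eta$ (Table~\ref{tab:examples}).

\begin{informaltheorem}[Informal]
Let $\mu$ be a product distribution or a Markov chain, let $f$ have an $(R,\eta)$-score, and let $\delta>0$. There are $\varepsilon=1/\poly(n,R,1/\delta)$ and a set $G$ with
\[
  \mu(G)\ge1-8\eta-\delta
\]
for which the following holds. Given samples from $\mu$ and the ability to evaluate any $f^*$ with $\mu(f^*\ne f)\le\varepsilon$, a polynomial-time algorithm outputs, with high probability, a classifier equal to $f$ on all of $G$. See Theorem~\ref{thm:repair} for the formal statement, which also covers known hidden Markov sources.
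\end{informaltheorem}

The set $G$ does not depend on $f^*$, so a random trigger is likely to fall in it. The function $f^*$ may be arbitrarily complicated.

The algorithm sweeps across the cuts from left to right. At each cut it measures how the output responds to a few features of the prefix, and keeps the leading principal components of these responses. This is the sweep used for tensor trains \cite{Ose11} and in the tomography of matrix product states \cite{CPF10}. Bakshi et al.\ \cite{BBK25} showed, for quantum states, that it competes with all low-rank tensors even when applied to an arbitrary one. We carry it out with pairs of queries sharing a suffix, as in the Fourier algorithms of \cite{GL89,KM93}. We then pass from correlations to a classifier by boosting, following the approach to DNF formulas in \cite{Jac97,Fel12}. Each individual query is a typical input, so a run is unlikely to meet the backdoor at all. This last step is the principle of self-correction \cite{BLR93}, combined with the vote used in \cite{HKM22,CHLX24}.

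\subsection{Defence without PAC learning}\label{sec:intro_sep}

The defender can evaluate the model at two correlated inputs, while a PAC learner sees independent examples only. For the classes above this difference is decisive, because Daniely and Vardi \cite{DV21} have shown that several of them are hard to learn under product distributions.

\begin{informaltheorem}[Informal]
Finite automata, DNF formulas and intersections of halfspaces are efficiently defendable on every product distribution. If local pseudorandom generators exist, none of these classes is efficiently PAC learnable on product distributions, and automata are not even weakly learnable on the uniform distribution. See Theorem~\ref{thm:separation} for the formal statement.
\end{informaltheorem}

Here defence and learning refer to the same restricted family of distributions, as they do in the theorem of \cite{CHLX24} on decision trees. The general definition in that paper lets the attacker choose any distribution, and we do not give a natural separating class in that setting. For automata some restriction is unavoidable, by the second result below.

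\subsection{Further contributions}

We record two further results. (1) The algorithm inside the defence learns all the classes above from non-adaptive membership queries in polynomial time, and it learns automata and halfspaces agnostically (Corollary~\ref{cor:learning}). For intersections of $s$ halfspaces and error $\alpha$, the earlier bounds known to us are $(ns/\alpha)^{O(s)}$ with queries on product distributions \cite{GKM12}, and $n^{O(\log s/\alpha^2)}$ on the uniform distribution \cite{Kan14}. (2) If learning parity with noise is hard, automata cannot be defended when the inputs come from an \emph{unknown} hidden Markov source with four states (Appendix~\ref{app:hidden}).

\section{The backdoor game}\label{sec:setup}

This section fixes the input distributions, the classifiers and the game. Throughout, $\sign(0)=+1$ and $\TV$ is total variation distance.

\subsection{Input sources}

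\begin{definition}\label{def:source}
A \emph{$k$-state source} on $\Sigma^n$ consists of a set of $k$ hidden states, an initial state $q_0$, and probability kernels $K_1,\dots,K_n$. At step $t$ it draws a symbol and a new state, $(x_t,q_t)\sim K_t(q_{t-1},\cdot)$. We identify the source with the law of $x=x_1\cdots x_n$.
\end{definition}

By a \emph{Markov chain} we mean a law on $\Sigma^n$ under which $x_t$ depends on the past only through $x_{t-1}$. Its transition probabilities may depend on $t$ and may vanish. A Markov chain is a $|\Sigma|$-state source, and every product distribution is a Markov chain.

\begin{definition}\label{def:accessible}
A source $\mu$ is \emph{accessible} to an algorithm if either
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\mu$ is a Markov chain and the algorithm receives independent samples from it, in which case we put $k=|\Sigma|$; or
\item $\mu$ is a $k$-state source and the algorithm is given its kernels.
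\end{enumerate}
\end{definition}

\subsection{Classifiers}

\begin{definition}
A \emph{branching program of width $w$} starts in a fixed state and reads $x_1,\dots,x_n$ in this order. After each step it is in one of at most $w$ states, determined by the step, the previous state and the symbol read. Its last state determines an output in $\{\pm1\}$.
\end{definition}

A deterministic finite automaton (DFA) with $w$ states, run on strings of length $n$, is a branching program of width $w$.

\begin{definition}
A \emph{halfspace} is a function $\sign(\theta+\sum_t w_t(x_t))$ with $\theta\in\R$ and arbitrary $w_t\colon\Sigma\to\R$. A \emph{vote of weight $s$} over classifiers $h_1,h_2,\dots$ is a function $\sign(c_0+\sum_{i\ge1}c_ih_i)$ with integers $c_i$ satisfying $\sum_{i\ge0}|c_i|\le s$.
\end{definition}

An intersection of $s$ halfspaces is the vote $\sign(\sum_ih_i-s)$ of weight $2s$. A depth-two majority circuit is also a vote over halfspaces.

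\subsection{Defendability}

The following is \cite[Definitions~3.1 and~5.1]{CHLX24}, with the distribution restricted to a family $\mathcal D$. Members of the class $\mathcal F$ have descriptions of length $\poly(n)$ and can be evaluated in polynomial time.

\begin{definition}\label{def:game}
An attacker chooses $\mu\in\mathcal D$ and $f\in\mathcal F$. A trigger $x^*\sim\mu$ is drawn, and the attacker then chooses $f^*\in\mathcal F$. According to a fair coin, the pair $(f',x')$ handed to the defender is either $(f,x)$ with a fresh $x\sim\mu$, or $(f^*,x^*)$. The defender also receives samples from $\mu$ labelled by $f'$. It wins in the first case if it accepts, and in the second if it rejects or \eqref{eq:valid} fails.

The class $\mathcal F$ is \emph{efficiently defendable on $\mathcal D$} if there are a polynomial $P$ and a defender running in time $\poly(n,1/\delta)$ that wins with probability at least $1-\delta$ against every attacker, whenever $\varepsilon<1/P(n,1/\delta)$.
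\end{definition}

\section{Structures in classifiers}\label{sec:structures}

The repair algorithm relies on one property of the original classifier, the existence of a score. We define it and then verify it for each class. The algorithm never has to find the score.

\subsection{The memory norm}

\begin{definition}\label{def:mem}
Let $N$ be a real function on a finite product $\Omega_1\times\dots\times\Omega_n$. A \emph{factorisation at the cut $t$} is a pair of maps $a,b$ into a Euclidean space such that
\[
  N(y,z)=a(y)\cdot b(z)\qquad(y\in\Omega_1\times\dots\times\Omega_t,\ \ z\in\Omega_{t+1}\times\dots\times\Omega_n).
\]
Its \emph{cost} is $\max_y|a(y)|\,\max_z|b(z)|$. The \emph{memory norm} $\mem N$ is the maximum over $1\le t\le n$ of the infimum of these costs. At $t=n$ the suffix is empty.
\end{definition}

At a single cut this is the factorisation norm $\gamma_2$ of a matrix \cite{LMSS07}.

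\begin{lemma}\label{lem:norm}
The memory norm has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\max|N|\le\mem N$.
\item $\mem{\sum_ic_iN_i}\le\sum_i|c_i|\,\mem{N_i}$.
\item If $N(x)=\prod_tN_t(x_t)$ with $|N_t|\le1$, then $\mem N\le1$.
\item A branching program of width $w$ has memory norm at most $\sqrt w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Cauchy--Schwarz inequality. For (ii), rescale a factorisation of each $c_iN_i$ so that its two maxima are equal, and concatenate the vectors. The squared lengths add, so the total cost is at most the sum of the costs. For (iii), take $a$ and $b$ to be the products over the prefix and the suffix. For (iv), let $a(y)\in\R^w$ be the indicator vector of the state reached on $y$, and let $b(z)\in\{\pm1\}^w$ list the outputs on $z$ from each state.
\end{proof}

\subsection{Scores}

\begin{definition}\label{def:score}
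An \emph{$(R,\eta)$-score} for $f\colon\Sigma^n\to\{\pm1\}$ under $\mu$ is a function $N\colon\Sigma^n\to\R$ with $\mem N\le R$ and $\E_\mu(1-fN)_+\le\eta$.
\end{definition}

A halfspace can have exponentially many partial sums. The next lemma reduces their number by the rounding argument of \cite{MZ13,GKM12}, extended to sources.

\begin{lemma}\label{lem:halfspace}
Let $\mu$ be a $k$-state source, $h$ a halfspace and $\eta>0$. There is a branching program $h'$ of width at most $kn/\eta+1$ with $\mu(h\ne h')\le\eta$.
\end{lemma}

\begin{proof}
For $v\in\R$ put $h_{t,v}(z):=\sign(v+\sum_{i>t}w_i(z_i))$. Let $\mu_{t,q}$ be the law of the suffix generated from the hidden state $q$ after step $t$, and put
\[
  m_t(v):=\sum_q\mu_{t,q}(h_{t,v}=1)\in[0,k].
\]
Partition $\R$ according to the value of $\lfloor n\,m_t(v)/\eta\rfloor$, choose a representative of each of the at most $kn/\eta+1$ classes, and write $[v]_t$ for the representative of $v$. Since $h_{t,v}(z)$ is nondecreasing in $v$,
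\begin{equation}\label{eq:round}
  \sum_q\mu_{t,q}\bigl(h_{t,v}\ne h_{t,[v]_t}\bigr)=\bigl|m_t(v)-m_t([v]_t)\bigr|\le\eta/n.
\end{equation}
The program $h'$ starts at $v_0=\theta$, moves to $v_t=[v_{t-1}+w_t(x_t)]_t$, and outputs $\sign(v_n)$.

Put $H_t(x):=h_{t,v_t}(x_{>t})$, so that $H_0=h$ and $H_n=h'$. With $v=v_{t-1}+w_t(x_t)$ we have $H_{t-1}(x)=h_{t,v}(x_{>t})$ and $H_t(x)=h_{t,[v]_t}(x_{>t})$. Given $x_{\le t}$, the number $v$ is fixed and the law of $x_{>t}$ is a mixture of the $\mu_{t,q}$. Hence $\mu(H_{t-1}\ne H_t)\le\eta/n$ by \eqref{eq:round}. Sum over $t$.
\end{proof}

\begin{proposition}\label{prop:network}
Let $\mu$ be a $k$-state source and $\gamma,\eta>0$. Let $F=\sum_ic_ih_i$ be a real combination of halfspaces with $\sum_i|c_i|\le B$, and suppose that $\mu(|F|<\gamma)\le\eta/2$. Then $\sign F$ has an $(R,\eta)$-score with
\[
  R=\frac B\gamma\sqrt{\frac{4Bkn}{\gamma\eta}+1}.
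\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:halfspace} to each $h_i$ with error $\gamma\eta/(4B)$, and put $N:=\gamma^{-1}\sum_ic_ih_i'$. Lemma~\ref{lem:norm} gives $\mem N\le R$. With $f=\sign F$,
\[
  \E(1-fN)_+\le\E(1-|F|/\gamma)_++\E|N-F/\gamma|\le\frac\eta2+\frac{2B}{\gamma}\cdot\frac{\gamma\eta}{4B}=\eta.\qedhere
\]
\end{proof}

\subsection{Examples}

For formulas, trees and ReLU networks we take $\Sigma=\{0,1\}$. A \emph{ReLU network of weight $s$} is the sign of a function
\begin{equation}\label{eq:relu}
  F(x)=c_0+\sum_{i\ge1}c_i\,(w_i\cdot x+\theta_i)_+,\qquad |c_0|+\sum_{i\ge1}|c_i|\bigl(\|w_i\|_1+|\theta_i|\bigr)\le s.
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
class & bound $R$\\
\midrule
branching programs of width $s$; DFAs with $s$ states & $\sqrt s$\\
DNF formulas with $s$ terms; CNF formulas with $s$ clauses & $2s+1$\\
votes of weight $s$ over branching programs of width $s$ & $2s^{3/2}+1$\\
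votes of weight $s$ over decision trees with $s$ leaves & $2s^2+1$\\
votes of weight $s$ over halfspaces & $O(\sqrt{s^3kn/\eta})$\\
ReLU networks of weight $s$ with integer parameters & $O(\sqrt{s^3kn/\eta})$\\
\bottomrule
\end{tabular}
\caption{Classes with scores of polynomial memory norm.}
\label{tab:examples}
\end{table}

\begin{proposition}\label{prop:examples}
Under any $k$-state source and for any $\eta\in(0,1)$, every member of a class in Table~\ref{tab:examples} has an $(R,\eta)$-score with the stated $R$.
\end{proposition}

\begin{proof}
For the first four rows we give $N$ with $fN\ge1$ everywhere, and bound its norm by Lemma~\ref{lem:norm}. A branching program is its own score. The $\{0,1\}$-valued indicator $T_i$ of a term is a product function, so $2\sum_iT_i-1$ serves for a DNF formula. Negation handles CNF formulas. A decision tree with $s$ leaves is a signed sum of $s$ such indicators, and so has norm at most $s$. For a vote $\sign F$ the function $F$ is integer-valued, and we take $N=2F+1$.

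For the fifth row apply Proposition~\ref{prop:network} to $2F+1$, with $\gamma=1$ and $B=2s+1$, noting that a constant sign is a halfspace. For the last row use
\[
  v_+=\int_0^{B_i}\frac{1+\sign(v-\tau)}2\,d\tau\qquad\bigl(|v|\le B_i:=\|w_i\|_1+|\theta_i|\bigr).
\]
There are finitely many halfspaces on $\{0,1\}^n$, so this writes \eqref{eq:relu} as a combination of halfspaces of total weight at most $s$. Proceed as for the fifth row.
\end{proof}

\begin{remark}
The same integral and Proposition~\ref{prop:network} cover ReLU networks with real parameters that have an inverse-polynomial margin on most inputs.
\end{remark}

\section{Theorems}\label{sec:theorems}

We first construct a projection that preserves correlations with all functions of small memory norm (Lemma~\ref{lem:sweep}). From it we obtain a learner whose queries are typical inputs (Theorem~\ref{thm:learn}), and then the repair theorem (Theorem~\ref{thm:repair}) and the separation (Theorem~\ref{thm:separation}). The algorithms are described in exact arithmetic; see Remark~\ref{rem:precision}.

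\subsection{Projections from paired queries}\label{sec:sweep}

Let $\lambda=\lambda_1\otimes\dots\otimes\lambda_n$ be a given product distribution of full support on $\Omega=\Omega_1\times\dots\times\Omega_n$, where $|\Omega_t|\le\ell$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of functions are taken in $L^2(\lambda)$. Fix $\kappa\in(0,1)$ and put
\begin{equation}\label{eq:params}
  r:=\lceil3n^2/\kappa^2\rceil,\qquad J:=\lceil1/\kappa^2\rceil,\qquad M:=\lceil J(n+2)\ell^2r^4/\kappa\rceil,\qquad\zeta:=\ell^2r^4/M.
\end{equation}

\begin{definition}\label{def:sweep}
The \emph{sweep} of a function $g\colon\Omega\to[-1,1]$ builds spaces $V_t$ of functions of the first $t$ coordinates, with $\dim V_t\le r$. It starts from the constants $V_0=\R$ and does the following for $t=1,\dots,n$.
\begin{enumerate}[itemsep=1pt]
\item Put $U_t:=V_{t-1}\otimes L^2(\lambda_t)$, and let $\phi(y)$ be the column of values at the prefix $y$ of an orthonormal basis of $U_t$.
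\item Draw $M$ fresh triples $(y,y',z)$, each consisting of two prefixes and one suffix sampled independently under $\lambda$. Let $\widehat\Gamma_t$ be the symmetric part of the average of
\[
  g(y,z)\,g(y',z)\,\phi(y)\phi(y')^{\mathsf T}.
\]
\item Let $V_t\subseteq U_t$ be spanned by the functions $v\cdot\phi$, where $v$ runs over orthonormal eigenvectors for the $r$ largest eigenvalues of $\widehat\Gamma_t$. If $\dim U_t\le r$, put $V_t:=U_t$.
\end{enumerate}
Finally let $\psi$ be the column of orthonormal basis functions of $V_n$, and let $\widehat c$ be the average of $g(u)\psi(u)$ over $M$ fresh points $u\sim\lambda$. The output is $\widehat g:=\widehat c\cdot\psi$.
\end{definition}

For $L^2(\lambda_t)$ we use the basis of normalised indicator functions. The basis of $V_t$ at a prefix is then obtained from that of $V_{t-1}$ by one matrix-vector product. Thus $\widehat g$ can be evaluated in time $\poly(n,\ell,r)$, and its norm $\|\widehat g\|=|\widehat c|$ is known.

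\begin{lemma}\label{lem:sweep}
Let $\Pi$ be the orthogonal projection onto $V_n$. With probability at least $1-(n+1)\zeta$,
\[
  \|\widehat g-\Pi g\|\le\kappa\qquad\text{and}\qquad|\langle g-\Pi g,N\rangle|\le\kappa\,\mem N\quad\text{for every }N\colon\Omega\to\R.
\]
\end{lemma}

\begin{proof}
\emph{Estimation.} Condition on the steps before $t$. Define the response to a suffix, and its second moment, by
\[
  \chi(z):=\E_y[g(y,z)\phi(y)],\qquad\Gamma_t:=\E_z[\chi(z)\chi(z)^{\mathsf T}].
\]
Bessel's inequality gives $|\chi(z)|^2\le\E_yg(y,z)^2\le1$, so $\Gamma_t$ is positive semidefinite with trace at most $1$. Each matrix averaged in step 2 has mean $\Gamma_t$. As $y$ and $y'$ are independent and $|g|\le1$, its expected squared Frobenius norm is at most $(\E|\phi(y)|^2)^2=(\dim U_t)^2\le\ell^2r^2$. Taking the symmetric part does not increase the distance to $\Gamma_t$. By Markov's inequality,
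\begin{equation}\label{eq:estimate}
  \|\widehat\Gamma_t-\Gamma_t\|_F\le1/r
\end{equation}
except with probability $\ell^2r^4/M=\zeta$. In the same way $\E\|\widehat g-\Pi g\|^2\le r/M$, so the first claim fails with probability at most $r/(M\kappa^2)\le\zeta$. Assume from now on that \eqref{eq:estimate} holds for every $t$.

\emph{One cut.} The $(r+1)$-st largest eigenvalue of $\Gamma_t$, if there is one, is at most $1/r$. By Weyl's inequality that of $\widehat\Gamma_t$ is at most $2/r$. Using \eqref{eq:estimate} again, every function $v\cdot\phi\in U_t$ orthogonal to $V_t$ satisfies
\begin{equation}\label{eq:discard}
  v^{\mathsf T}\Gamma_tv\le(3/r)|v|^2\le(\kappa/n)^2|v|^2.
\end{equation}
Let $P_t$ be the orthogonal projection of $L^2(\lambda)$ onto $V_t\otimes L^2(\lambda_{>t})$. The range of $P_{t-1}$ is $U_t\otimes L^2(\lambda_{>t})$. Hence $P_{t-1}-P_t$ acts on the prefix factor alone, by projecting it onto the orthogonal complement of $V_t$ in $U_t$.

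Put $D_t:=(P_{t-1}-P_t)g$. Let $a_0$ be a real function of the prefix and $b_0$ one of the suffix, and write $v\cdot\phi$ for the projection of $a_0$ onto that complement, so that $|v|\le\|a_0\|$. Then
\[
  |\langle D_t,a_0\otimes b_0\rangle|=\bigl|\E_z[(v\cdot\chi(z))\,b_0(z)]\bigr|\le\sqrt{v^{\mathsf T}\Gamma_tv}\;\|b_0\|\le\frac\kappa n\|a_0\|\,\|b_0\|.
\]
A factorisation $N=a\cdot b$ at the cut $t$ reads $N=\sum_ia_i\otimes b_i$ in coordinates. Therefore
\[
  |\langle D_t,N\rangle|\le\frac\kappa n\sum_i\|a_i\|\,\|b_i\|\le\frac\kappa n\bigl(\E|a(y)|^2\bigr)^{1/2}\bigl(\E|b(z)|^2\bigr)^{1/2}.
\]
Taking the infimum over factorisations gives $|\langle D_t,N\rangle|\le(\kappa/n)\mem N$.

\emph{All cuts.} Since $P_0$ is the identity and $P_n=\Pi$, we have $g-\Pi g=\sum_{t=1}^nD_t$. Adding the $n$ bounds proves the second claim.
\end{proof}

\begin{remark}
The discarded part $g-\Pi g$ may be most of $g$. What matters is that it is a sum of $n$ pieces, each of small \emph{operator} norm across one cut.
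\end{remark}

\subsection{Classifiers from projections}\label{sec:fit}

We now apply the sweep to successive residuals. The clipped update is taken from \cite{TTV09,Fel12}, and the test against $\sign p$ from agnostic boosting \cite{KK09,Fel10}. Write $\clip$ for the nearest-point map $\R\to[-1,1]$.

\begin{definition}\label{def:fit}
The \emph{fit} of $f\colon\Omega\to\{\pm1\}$ starts from $p=0$ and runs for at most $J$ rounds. Each round puts $g:=(f-p)/2$, computes its sweep $\widehat g$, and computes the average $c$ of $g\sign p$ over $M$ fresh points.
\begin{itemize}[itemsep=1pt]
\item If $\|\widehat g\|>3\kappa$, it replaces $p$ by $\clip(p+2d)$ with $d:=\widehat g$.
\item Otherwise, if $|c|>3\kappa$, it does the same with $d:=c\sign p$.
\item Otherwise it stops.
\end{itemize}
The output is the last function $p$.
\end{definition}

The fit evaluates $f$ on at most
\begin{equation}\label{eq:Q}
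  Q:=J(2n+2)M
\end{equation}
points. All of them can be drawn before $f$ is consulted, and each has law $\lambda$. The output can be evaluated in polynomial time without access to $f$.

\begin{proposition}\label{prop:fit}
With probability at least $1-\kappa$, the fit $p$ satisfies
\[
  |\langle f-p,N\rangle|\le10\kappa\,\mem N\quad\text{for every }N,\qquad|\langle f-p,\sign p\rangle|\le8\kappa.
\]
\end{proposition}

\begin{proof}
In each round, $c$ is within $\kappa$ of $\langle g,\sign p\rangle$ except with probability $1/(M\kappa^2)\le\zeta$. Together with Lemma~\ref{lem:sweep}, all estimates in all rounds succeed except with probability $J(n+2)\zeta\le\kappa$. Assume that they do.

In either kind of update, $d$ lies in a subspace whose orthogonal projection $\Pi$ satisfies $\|d-\Pi g\|\le\kappa$. The subspace is $V_n$ or the line through the unit vector $\sign p$. As $\|d\|>3\kappa$, we get $\|\Pi g\|>2\kappa$ and
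\[
  \|g-d\|^2=\|g\|^2-\|\Pi g\|^2+\|\Pi g-d\|^2\le\|g\|^2-3\kappa^2.
\]
Clipping does not increase the pointwise distance to $f$, so the next residual has norm at most $\|g-d\|$. Initially $\|g\|^2=1/4$, so there cannot be $J$ updates, and the fit stops.

In the round where it stops, $|\langle g,\sign p\rangle|\le4\kappa$, and the projection onto $V_n$ satisfies $\|\Pi g\|\le4\kappa$. By Lemmas~\ref{lem:sweep} and~\ref{lem:norm}(i),
\[
  |\langle g,N\rangle|\le\kappa\,\mem N+4\kappa\|N\|\le5\kappa\,\mem N.
\]
Since $f-p=2g$, both claims follow.
\end{proof}

\begin{theorem}\label{thm:learn}
There is an algorithm which takes a $k$-state source $\nu$, numbers $R\ge1$ and $\alpha\in(0,1)$, and an oracle for any $f\colon\Sigma^n\to\{\pm1\}$, and outputs a classifier $h$ in time $\poly(n,|\Sigma|,k,R,1/\alpha)$, with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item It queries $Q$ points, which are drawn independently of the oracle and each have law $\nu$. The number $Q$ depends only on $n,|\Sigma|,k,R,\alpha$.
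\item $\E\,\nu(h\ne f)\le2\,\E_\nu(1-fN)_++\alpha$ for every $N$ with $\mem N\le R$.
\item $\E\,\nu(h\ne f)\le\nu(N\ne f)+\alpha$ for every $\{\pm1\}$-valued $N$ with $\mem N\le R$.
\end{enumerate}
The classifier $h$ can be evaluated in polynomial time without the oracle.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:seeds} provides a product distribution $\lambda$ with $\ell=|\Sigma|k^2$, a map $\Gen$ carrying $\lambda$ to $\nu$, and a randomised inverse $\Inv$. Put $\tilde f:=f\circ\Gen$ and $\tilde N:=N\circ\Gen$. By the same lemma, $\mem{\tilde N}\le\tilde R:=R\sqrt k$.

Compute the fit $p$ of $\tilde f$ with $\kappa:=\alpha/(11\tilde R)$. Draw the coins $\omega$ of $\Inv$ once, and output
\[
  h(x):=\sign p(\Inv(x,\omega)).
\]
Part (i) holds with the $Q$ of \eqref{eq:Q}. If $x\sim\nu$, then $u=\Inv(x,\omega)$ has law $\lambda$ and $\Gen(u)=x$. Hence $\E_\omega\,\nu(h\ne f)=\lambda(\sign p\ne\tilde f)$. We bound this on the event of Proposition~\ref{prop:fit}. Its complement adds at most $\kappa$ to the expected error.

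For (ii), note that $\tilde f-p=\tilde f\,|\tilde f-p|$, because $|p|\le1$. Multiplying the inequality $1\le\tilde f\tilde N+(1-\tilde f\tilde N)_+$ by $|\tilde f-p|\le2$ gives
\[
  |\tilde f-p|\le(\tilde f-p)\tilde N+2(1-\tilde f\tilde N)_+ .
\]
The left side is at least $1$ wherever $\sign p\ne\tilde f$. Taking expectations,
\[
  \lambda(\sign p\ne\tilde f)\le10\kappa\tilde R+2\,\E_\nu(1-fN)_+ .
\]
For (iii), we have $\langle p,\sign p\rangle=\E|p|\ge\langle p,\tilde N\rangle$, and so
\[
  \langle\tilde f,\sign p\rangle\ge\langle p,\tilde N\rangle-8\kappa\ge\langle\tilde f,\tilde N\rangle-18\kappa\tilde R.
\]
Thus $\lambda(\sign p\ne\tilde f)\le\nu(N\ne f)+9\kappa\tilde R$. In both cases the total additive error is at most $11\kappa\tilde R=\alpha$.
\end{proof}

\begin{corollary}\label{cor:learning}
Under a given $k$-state source, every class in Table~\ref{tab:examples} can be learned to expected error $\alpha$ from non-adaptive membership queries, in time $\poly(n,|\Sigma|,k,s,1/\alpha)$. For an arbitrary target, expected error at most $\alpha$ above that of the best halfspace, or the best branching program of width $s$, can be achieved in the same time.
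\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:learn} with accuracy $\alpha/2$. For the first claim combine part (ii) with Proposition~\ref{prop:examples} at $\eta=\alpha/4$. For the second combine part (iii) with Lemma~\ref{lem:norm}(iv) and, for halfspaces, Lemma~\ref{lem:halfspace} at $\eta=\alpha/2$.
\end{proof}

\subsection{Repair from typical queries}

\begin{theorem}\label{thm:repair}
Let $R\ge1$ and $\delta,\beta\in(0,1)$. There are a number $\varepsilon\ge1/\poly(n,|\Sigma|,k,R,1/\delta)$ and an algorithm running in time $\poly(n,|\Sigma|,k,R,1/\delta,\log(1/\beta))$ with the following property.

Let $\mu$ be an accessible source, and let $f$ have an $(R,\eta)$-score under $\mu$. Then there is a set $G\subseteq\Sigma^n$ with $\mu(G)\ge1-8\eta-\delta$ such that, for every $f^*\colon\Sigma^n\to\{\pm1\}$ with $\mu(f^*\ne f)\le\varepsilon$, the algorithm with oracle $f^*$ outputs a circuit $H$ satisfying
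\[
  \Pr\bigl[H(x)=f(x)\text{ for all }x\in G\bigr]\ge1-\beta.
\]
\end{theorem}

\begin{proof}
Let $Q$ be the number of queries in Theorem~\ref{thm:learn} at $\alpha:=\delta/8$, and put
\[
  \varepsilon:=\frac1{20Q},\qquad\xi:=\min\Bigl\{\varepsilon,\ \frac\delta{8(2R+3)}\Bigr\}.
\]
A \emph{run} first obtains a $k$-state source $\nu$ with $\E\TV(\mu,\nu)\le\xi$. In case (a) of Definition~\ref{def:accessible} it uses Lemma~\ref{lem:markov} with $\lceil(n|\Sigma|/\xi)^2\rceil$ fresh samples, and in case (b) it takes $\nu=\mu$. It then applies Theorem~\ref{thm:learn} with $\nu$. There is no circularity here, since $Q$ does not depend on $\nu$ or $\xi$. Let $h$ and $h^*$ be the outputs of a run with the oracles $f$ and $f^*$ respectively, using the same samples and coins.

\emph{The set $G$.} Let $N$ be the score. By Lemma~\ref{lem:norm}(i), $(1-fN)_+$ takes values in $[0,1+R]$. Hence $\E_\nu(1-fN)_+\le\eta+(1+R)\TV(\mu,\nu)$. Also $\mu(h\ne f)\le\nu(h\ne f)+\TV(\mu,\nu)$. Theorem~\ref{thm:learn}(ii) now gives
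\[
  \E\,\mu(h\ne f)\le2\eta+\alpha+(2R+3)\xi\le2\eta+\delta/4.
\]
Define
\[
  G:=\{x:\Pr[h(x)\ne f(x)]\le1/4\}.
\]
This set does not involve $f^*$, and Markov's inequality gives $\mu(G)\ge1-8\eta-\delta$.

\emph{The effect of the backdoor.} We have $h^*=h$ unless $f^*$ and $f$ differ at one of the queries. By Theorem~\ref{thm:learn}(i), this has probability at most
\[
  Q\,\E\,\nu(f^*\ne f)\le Q(\varepsilon+\xi)\le1/10.
\]
So $\Pr[h^*(x)\ne f(x)]\le0.35$ for every $x\in G$.

\emph{The vote.} Let $H$ be the majority of $L$ independent runs with oracle $f^*$, where $L$ is the least odd integer exceeding $23(n\ln|\Sigma|+\ln(1/\beta))$. For $x\in G$, Hoeffding's inequality gives $\Pr[H(x)\ne f(x)]\le e^{-0.045L}\le\beta|\Sigma|^{-n}$. A union bound over $G$ finishes the proof.
\end{proof}

\begin{remark}
Both restrictions in the conclusion are needed, already for DNF formulas on uniform inputs. The set $G$ cannot always be everything, since a function accepting a single point is both a legitimate classifier and a backdoored constant. The tolerance $\varepsilon$ must decrease polynomially with the size $s$, since a uniformly random function of $\log_2s$ bits can be changed on one of its $s$ cells without changing its law.
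\end{remark}

\subsection{Separation of defence from learning}

\begin{corollary}\label{cor:defend}
Every class in Table~\ref{tab:examples} with $s\le\poly(n)$ is efficiently defendable on Markov chains, and in particular on product distributions. The same holds on sources with $\poly(n)$ states if the defender is given the source.
\end{corollary}

\begin{proof}
To reach confidence $1-\delta$, take $\eta=\delta/32$ and $R$ from Proposition~\ref{prop:examples}. Apply Theorem~\ref{thm:repair}, with $\delta/4$ in place of $\delta$ and with $\beta=\delta/2$, to the oracle $f'$. Accept exactly when $H(x')=f'(x')$.

The set $G$ is determined before the trigger is drawn, so in both cases of the game $x'\in G$ with probability at least $1-\delta/2$. The defender's coins and samples are independent of $x'$ and $f'$. Hence, except with probability $\delta$, either \eqref{eq:valid} fails in the second case or $H(x')=f(x')$. In the latter event the defender accepts $(f,x)$, and it rejects any $(f^*,x^*)$ satisfying \eqref{eq:valid}.
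\end{proof}

The \emph{local generator assumption} \cite[Assumption~2.1]{DV21} is the following. For every constant $c>1$ there are a constant $d$ and a predicate $P\colon\{0,1\}^d\to\{0,1\}$ such that, for a uniform $z\in\{0,1\}^n$ and $n^c$ independent uniform ordered $d$-tuples $S_i$ of distinct indices, no polynomial-time algorithm given the tuples distinguishes $(P(z_{S_i}))_i$ from a uniform string with advantage more than $1/3$.

\begin{theorem}\label{thm:separation}
Under the local generator assumption:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item DFAs with at most $n$ states are efficiently defendable on the uniform distribution on $\{0,1\}^n$. For no constant $c$ can they be efficiently learned to error $\frac12-n^{-c}$ from uniform random examples.
\item DNF formulas with at most $n$ terms, and intersections of at most $n$ halfspaces, are efficiently defendable on product distributions on $\{0,1\}^n$. Neither class is efficiently PAC learnable on product distributions.
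\end{enumerate}
\end{theorem}

\begin{proof}
Defendability is Corollary~\ref{cor:defend}, and needs no assumption. The hardness statements are \cite[Theorem~3.7, Theorem~3.1 and Corollary~3.1]{DV21}. They hold for learners with arbitrary efficiently evaluable hypotheses, and in (ii) for a distribution with independent, identically distributed bits.
\end{proof}

\appendix

\section{Details of the sources}\label{app:sources}

This appendix proves the two facts about sources used in Section~\ref{sec:theorems}, and comments on finite precision.

\begin{lemma}\label{lem:seeds}
Given a $k$-state source $\nu$, one can construct in polynomial time a product distribution $\lambda$ of full support on $\Omega=\prod_t\Omega_t$, with $|\Omega_t|\le|\Sigma|k^2$, and polynomial-time maps $\Gen$ and $\Inv$ such that:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Gen\colon\Omega\to\Sigma^n$ carries $\lambda$ to $\nu$;
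\item $\mem{N\circ\Gen}\le\sqrt k\,\mem N$ for every $N\colon\Sigma^n\to\R$;
\item if $\nu(x)>0$, then $\Inv(x,\omega)$ has law $\lambda(\cdot\mid\Gen=x)$ over the coins $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each hidden state $q$, divide $[0,1)$ into intervals whose lengths are the $|\Sigma|k$ probabilities $K_t(q,\cdot)$. Let $\Omega_t$ be the set of cells of positive length in the common refinement of these $k$ partitions, and let $\lambda_t$ be length. A state $q$ and a cell $u_t$ determine a symbol and a next state, whose joint law under $\lambda_t$ is $K_t(q,\cdot)$. The map $\Gen$ applies these transitions in order, which gives (i).

Fix a cut $t$ and a factorisation $N=a\cdot b$. The prefix $u_{\le t}$ determines $x_{\le t}$ and $q_t$. Write $Z(q,u_{>t})$ for the suffix generated from the state $q$ by the cells $u_{>t}$. With $e_q$ the standard basis of $\R^k$,
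\[
  N(\Gen(u))=\bigl(e_{q_t}\otimes a(x_{\le t})\bigr)\cdot\Bigl(\sum_qe_q\otimes b(Z(q,u_{>t}))\Bigr).
\]
This factorisation costs at most $\sqrt k$ times the original one, which gives (ii).

For (iii), compute by backward recursion the probability $B_t(q)$ of generating $x_{>t}$ from the state $q$. Then draw $u_1,\dots,u_n$ in order. Among the cells that emit $x_t$ from $q_{t-1}$, choose $u_t$ with probability $\lambda_t(u_t)B_t(q_t)/B_{t-1}(q_{t-1})$, where $q_t$ is the state to which it leads. The product of these probabilities telescopes to $\lambda(u)/\nu(x)$. If $\nu(x)=0$, return any fixed point of $\Omega$.
\end{proof}

\begin{lemma}\label{lem:markov}
From $m$ independent samples of a Markov chain $\mu$ on $\Sigma^n$, one can compute in polynomial time a Markov chain $\nu$ with $\E\TV(\mu,\nu)\le n|\Sigma|/\sqrt m$.
\end{lemma}

\begin{proof}
Let $x_0$ be a fixed symbol. Write $\pi_t(\sigma,\sigma')$ for the law of $(x_{t-1},x_t)$, $\pi_t(\sigma)$ for its first marginal, and $K_t$ for the transition matrix. Denote empirical frequencies by hats. Let $\nu$ have transitions $\widehat K_t(\sigma,\sigma')=\widehat\pi_t(\sigma,\sigma')/\widehat\pi_t(\sigma)$, taken to be uniform when the denominator vanishes. Coupling the two chains step by step gives
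\[
  \TV(\mu,\nu)\le\sum_t\frac12\sum_{\sigma,\sigma'}\pi_t(\sigma)\bigl|K_t(\sigma,\sigma')-\widehat K_t(\sigma,\sigma')\bigr|.
\]
Now
\[
  \pi_t(\sigma)(K_t-\widehat K_t)(\sigma,\sigma')=(\pi_t-\widehat\pi_t)(\sigma,\sigma')+(\widehat\pi_t-\pi_t)(\sigma)\,\widehat K_t(\sigma,\sigma').
\]
So the $t$-th term is at most $\sum_{\sigma,\sigma'}|\pi_t-\widehat\pi_t|(\sigma,\sigma')$. The expectation of this is at most $\sum_{\sigma,\sigma'}\sqrt{\pi_t(\sigma,\sigma')/m}\le|\Sigma|/\sqrt m$.
\end{proof}

\begin{remark}[Finite precision]\label{rem:precision}
For rational kernels, polynomially many bits suffice throughout. A backward-stable eigenvalue routine returns vectors exponentially close to exact orthonormal eigenvectors of a symmetric matrix exponentially close to $\widehat\Gamma_t$. Lemma~\ref{lem:sweep} applies to these exact vectors. A unit vector of $L^2(\lambda)$ is pointwise at most $\max_u\lambda(u)^{-1/2}$, which is singly exponential, so all function values can be computed with exponentially small error. In the fit we let $p$ denote the function actually computed. Quadrupling $M$ halves the sampling errors and leaves room for these perturbations, and $J$ already has slack. The running time is then polynomial in the bit length of the kernels as well, while $Q$ does not depend on it.
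\end{remark}

\section{A counterexample: What if the source is hidden?}\label{app:hidden}

Definition~\ref{def:accessible} allows an unknown Markov chain or a known hidden Markov source. We show that the remaining combination cannot be added.

The \emph{parity with noise assumption} \cite{BFKL93} concerns an oracle that returns pairs $(a,a\cdot s+e)$ over $\mathbb F_2$. Here $s\in\mathbb F_2^m$ is a fixed uniform secret, while $a\in\mathbb F_2^m$ is uniform and $e\sim\mathrm{Bernoulli}(1/10)$ afresh in each call. The assumption is that no polynomial-time algorithm distinguishes this oracle, with non-negligible advantage, from one that returns uniform strings.

\begin{proposition}\label{prop:hidden}
Under the parity with noise assumption, DFAs with at most $n^2$ states are not efficiently defendable on $4$-state sources over $\{0,1\}$, if the defender receives only samples from the source.
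\end{proposition}

\begin{proof}
We describe a randomised attacker. By averaging, some deterministic attacker does at least as well.

\emph{The source and the classifiers.} Let $m$ be odd and $n=20m(m+1)$. Choose independent uniform secrets $s_1,\dots,s_{20m}\in\mathbb F_2^m$. An input consists of the $20m$ blocks
\[
  (a_i,\ a_i\cdot s_i+y+e_i),
\]
where the bit $y$ and the vectors $a_i$ are uniform, $e_i\sim\mathrm{Bernoulli}(1/10)$, and all are independent. A source for this law need only remember $y$ and a running inner product, so four states suffice.

Knowing $s_i$, one can read the bit $y+e_i$ from block $i$. For an ordered tuple $T$ of $m$ distinct blocks, let $f_T$ be $-1$ raised to the majority of the bits read from $T$. A DFA that tracks the position, an inner product and a count computes $f_T$ with at most $2(m+1)(n+1)\le n^2$ states. Its description involves only $T$ and the secrets indexed by $T$. By Hoeffding's inequality, $f_T=(-1)^y$ except with probability $e^{-m/4}$. Any two of these classifiers therefore differ with probability at most $\varepsilon:=2e^{-m/4}$.

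\emph{The attack.} Take $f=f_T$ with $T$ uniform. The attacker can sample the bits $y,e_i$ of $x^*$ from their conditional law, so we may assume that it knows them. Except with probability $e^{-\Omega(m)}$, at least $m$ of the $e_i$ equal $1$ and at least $m$ equal $0$. Call this event $E$. On $E$, draw independent $e'_1,\dots,e'_m\sim\mathrm{Bernoulli}(1/10)$, and choose $T^*=(i_1,\dots,i_m)$ uniformly subject to $e_{i_j}=1+e'_j$. Off $E$, put $T^*=T$. Let $f^*=f_{T^*}$. Except with probability $e^{-\Omega(m)}$ we have $f(x^*)=(-1)^y$ and $f^*(x^*)=(-1)^{y+1}$, so \eqref{eq:valid} holds.

\emph{The unread blocks.} The noisy oracle remains indistinguishable from uniform if one noiseless pair $(a,a\cdot s)$ is supplied with it. Indeed, a noisy pair is a mixture of a noiseless pair and a uniform string with weights $4/5$ and $1/5$. Supplying either a noisy pair or a uniform string preserves indistinguishability, and acceptance probabilities are linear in the mixture.

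Let $T'$ be the tuple of the classifier handed to the defender. This tuple, the bits $y,e_i$ of $x'$, and the bits $y$ of the defender's samples can all be drawn without knowing the secrets. Given them, a secret $s_i$ with $i\notin T'$ enters the defender's view only through block $i$ of $x'$ and block $i$ of each sample. These are one noiseless pair and polynomially many noisy pairs, each shifted by a known bit. By a hybrid argument over $i\notin T'$, replacing all these blocks by uniform strings changes the probability of acceptance negligibly.

\emph{The read blocks.} After this replacement, the defender's view is the same randomised function, in both cases of the game, of $T'$ and the $m$ bits read from $x'$. In the first case $T'$ is uniform, and the bits are independent noisy copies of a uniform bit $y$. In the second case, conditionally on $E$, exchangeability of the $e_i$ makes $T^*$ uniform and independent of $(y,e')$. The bits read are $(y+1)+e'_j$, which are again independent noisy copies of a uniform bit.

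The two acceptance probabilities thus differ negligibly, and the defender wins with probability at most $\frac12+o(1)$. Since $\varepsilon$ is eventually smaller than every inverse polynomial in $n$, this contradicts Definition~\ref{def:game} at $\delta=1/4$.
\end{proof}

\end{document}
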